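# Optimal Subset Designs for Regression with Individually Protected Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Regression with set-valued categorical predictors has relied on the product mechanism, which hides each predictor in its own random subset. We determine what can be achieved by any mechanism that protects each predictor equally well against an observer who knows all the others. Every such mechanism is dominated by a simple truthful design, which splits the predictors into random blocks and reports a subset containing the checksum of each block. The domination holds simultaneously for all interactions of order at most $r$, with a constant depending only on $r$. This gives the large-sample minimax risk, up to constants, for every factorial model of bounded order. The lower bound covers untruthful, interactive, and response-dependent surveys. The same characterization holds under per-attribute local differential privacy. For interactions of unbounded order, we find a sharp threshold below which the product mechanism is nearly optimal and above which it is exponentially suboptimal.

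**Key words and phrases:** interactions, local privacy, minimax risk, optimal design, set-valued data

## 1. Introduction

People who take part in a survey often do not trust its organizer with their exact answers. Randomized response (Warner, 1965) and the local form of differential privacy (Dwork et al., 2006) protect them by letting them answer falsely at random. Subset privacy (Wang and Ding, 2021) instead asks for a random set that contains the true answer.

Wang, Ding and Yang (2023) showed how to perform regression from such sets. Their subset least squares estimator has risk of order $1/n$, multiplied by a factor that depends on the design. Like most methods for several sensitive variables, theirs privatizes each predictor separately. The losses then multiply, so that an interaction of $r$ predictors pays the cost of privacy $r$ times. Their analysis leaves open whether this cost comes from protecting the predictors or only from the way the questions are asked.

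Existing optimality theory does not settle this. It covers a single categorical variable (Ye and Barg, 2018) and one privacy budget for the entire record (Edmonds, Nikolov and Ullman, 2020; Chen et al., 2025). It also covers variables that must pass through separate channels (Kairouz, Oh and Viswanath, 2015; Amorino and Gloter, 2025), where the multiplication of losses is unavoidable. A respondent, however, knows all of her own attributes and can answer questions about several at once. The corresponding guarantee is per-attribute privacy (Chatzikokolakis et al., 2013; Ghazi et al., 2023). To our knowledge, its optimal local mechanisms have not been identified.

In this paper, we solve this design problem up to constants for every factorial model of bounded order. The solution is to privatize checksums of randomly chosen disjoint blocks of predictors. Asking for a sum is an old idea (Raghavarao and Federer, 1979), and Cormode, Kulkarni and Srivastava (2018) release marginals by privatizing one random parity. Our contribution is the converse: no other mechanism is substantially better, whatever the model, the number of predictors, the number of categories, or the privacy level. We also determine, up to polynomial factors, the optimal risk when all interactions up to any given order are present.

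The converse rests on a structure theorem for distributions whose one-coordinate conditional laws are nearly uniform. Its form is inspired by the partition norms in Latała's (2006) moment bounds for Gaussian chaos, which impose one global budget where we need a separate budget for each coordinate. The proof reveals coordinates in random order. This device comes from correlation rounding (Raghavendra and Tan, 2012), and related martingale arguments appear in Lehec (2011) and Eldan (2020).

## 2. Problem Formulation

### 2.1 Model

**Notation.** Let $[p]=\{1,\dots,p\}$, with addition modulo $p$. Let $E_0$ denote expectation under the uniform distribution. For $T\subseteq[d]$, let $V_T$ be the space of functions on $[p]^d$ that depend only on the coordinates in $T$ and average to zero over each of them. Its dimension is $q_T=(p-1)^{|T|}$. The vector $\Gamma_T$ lists an $E_0$-orthonormal basis of $V_T$. For a distribution $\pi$ on $[p]^d$, put
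$$m_\pi(T)=\|E_\pi\Gamma_T\|^2 .$$
This is the squared norm of the component in $V_T$ of the density $p^d\pi$.

We consider $n$ independent copies of
$$Y=f(X)+\epsilon,\qquad f(X)=\Gamma(X)^\top\beta,\qquad \Gamma=(\Gamma_T)_{T\in\mathcal T}.$$
Here $X\in[p]^d$, and $\epsilon$ is independent of $X$ with mean zero and variance $\sigma^2>0$. The model $\mathcal T$ is an arbitrary collection of subsets of $[d]$, and its order is $\max_{T\in\mathcal T}|T|$. The responses are observed, but the predictors are not. Wang, Ding and Yang (2023) take the population distribution of $X$ as known. We need only the matrix $\Sigma=E\{\Gamma(X)\Gamma(X)^\top\}$.

**Example 1 (Graph model).** The collection $\mathcal T$ consists of the empty set, the singletons, and the edges of a graph on $[d]$ with degrees $\Delta_1,\dots,\Delta_d$. The empty graph gives the additive model, and the complete graph gives the quadratic model.

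**Example 2 (Complete model).** The collection $\mathcal T$ consists of all sets of size at most $r$. The case $r=d$ is the saturated model.

### 2.2 Subset Generating Process

A *density* on $[p]$ is a nonnegative function with average one.

**Definition 1 (Protection level).** The protection level is one of the following convex sets of densities:
$$\mathcal K=\{\rho:\max\rho\le p/k\}\quad\text{or}\quad \mathcal K=\{\rho:\max\rho\le e^{\alpha}\min\rho\},$$
where $2\le k<p$ is an integer and $\alpha>0$. We call the first level *$k$-hiding*. In either case, let
$$\chi=\max_{\rho\in\mathcal K}E_0(\rho-1)^2,$$
and fix a maximizer $\rho^*$.

Under $k$-hiding, $\chi=p/k-1$. In the second case, $\chi\asymp\alpha^2$ for $\alpha\le1$. Small $\chi$ means strong protection.

**Definition 2 (Private mechanism).** A distribution on $[p]^d$ is *private* if the conditional density of each coordinate, given all the others, belongs to $\mathcal K$ almost surely. A mechanism $W(a\mid x)$ with finitely many reports is private if the distribution $\pi_a(x)\propto W(a\mid x)$ is private for every possible report $a$.

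The second protection level gives exactly per-attribute $\alpha$-local differential privacy. To interpret the first, consider a truthful subset mechanism $W(a\mid x)=\mu_a1\{x\in a\}$, with $a\subseteq[p]^d$. It is $k$-hiding when an observer who knows all but one predictor is always left with at least $k$ candidates for the last.

**Design 1 (Product design).** A single value $s\in[p]$ is privatized by reporting a permutation $\xi$ of $[p]$ with probability $\rho^*(\xi(s))/p!$. The product design does this independently for each predictor.

Under $k$-hiding, this amounts to reporting a uniformly drawn $k$-set that contains $s$, which is the uniform $k$-card design of Wang, Ding and Yang (2023).

**Design 2 (Checksum design).** Let $\nu$ be a distribution on partitions of $[d]$. The collector draws a partition from $\nu$ and independent uniform permutations $g_1,\dots,g_d$ of $[p]$. For each block $B$, the respondent privatizes the single value
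$$L_B(X)=\sum_{j\in B}g_j(X_j)\pmod p$$
as in Design 1.

Each predictor enters exactly one checksum, and does so bijectively, so this design is private. Under $k$-hiding, it is a truthful subset mechanism. The partition into singletons gives the product design.

Our lower bounds apply to much more general *surveys*. A survey may collect all responses first, and then ask a bounded number of questions. Each question, and the respondent who receives it, may depend on outside randomness and on everything observed so far. The probability of the answers factors as $\prod_iW_i(X_i)$, where $W_i$ collects the questions put to respondent $i$. The survey is private if every distribution $\pi_i\propto W_i$ is always private.

## 3. Proposed Method

Define the information of a mechanism about the interaction $T$ by
$$I_W(T)=E\,m_{\pi_A}(T),$$
where the report $A$ is generated from a uniform $X$.

For a checksum design, $\pi_A$ has density $\prod_B\rho_B(L_B(x))$, where each $\rho_B$ is a permutation of $\rho^*$. The function $\rho_B(L_B)-1$ belongs to $V_B$ and has squared norm $\chi$. The information is therefore
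$$I_\nu(T)=E_\nu\big[\chi^{\,\text{number of blocks inside }T}\;1\{T\text{ is a union of blocks}\}\big].\tag{3.1}$$
The product design has information $\chi^{|T|}$.

We estimate $f$ by $\hat f=\Gamma^\top\hat\beta$, where
$$\hat\beta=\Sigma^{-1}\frac1n\sum_{i=1}^nY_iZ_i,\qquad Z_i=\Big(\frac{q_T}{I_W(T)}\,E_{\pi_{A_i}}\Gamma_T\Big)_{T\in\mathcal T}.\tag{3.2}$$
For a uniform population, this is subset least squares with the empirical Gram matrix replaced by its expectation.

Our main result is that checksum designs exhaust what private mechanisms can do.

**Theorem 1.** *For every $r\ge1$, there is a constant $C_r$ with the following property. For all $d$, $p$ and $\mathcal K$, and every private distribution $\pi$, there is a distribution $\nu$ on partitions of $[d]$ such that*
$$m_\pi(T)\le C_rI_\nu(T)\qquad\text{for all }|T|\le r .$$
*Consequently, for every private mechanism $W$, a single checksum design satisfies $I_W(T)\le C_rI_\nu(T)$ for all $|T|\le r$.*

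Define
$$\Psi=\min_\nu\sum_{T\in\mathcal T}\frac{q_T^2}{I_\nu(T)},\qquad \Psi^*=\min_{W\text{ private}}\sum_{T\in\mathcal T}\frac{q_T^2}{I_W(T)} .$$
By Theorem 1, $\Psi/C_r\le\Psi^*\le\Psi$ for every model of order at most $r$.

**Theorem 2.** *Let $\mathcal T$ have order at most $r$, and let $K>0$.*

*(i) Consider any population with $\Sigma\succeq\lambda I$, where $\lambda>0$, and any $f$ in the model with $Ef(X)^2\le K^2$. Under the checksum design attaining $\Psi$, for all $n$,*
$$E\{\hat f(X)-f(X)\}^2\le\frac{(\sigma^2+K^2)\Psi}{\lambda n}.$$
*A suitable private mechanism gives the same bound with $\Psi^*$ in place of $\Psi$.*

*(ii) If the population is uniform and the noise is Gaussian, then*
$$\liminf_{n\to\infty}\;n\,\inf\sup_{Ef(X)^2\le K^2}E\{\hat f(X)-f(X)\}^2\;\ge\;\sigma^2\Psi^*\;\ge\;\frac{\sigma^2\Psi}{C_r},$$
*where the infimum is over all private surveys and all estimators.*

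Thus, for bounded signal-to-noise ratio and well-conditioned populations, the worst-case risk is of order $\sigma^2\Psi/n$. The constants do not depend on $d$, $p$, the protection level, or the choice of interactions. Under $k$-hiding, neither false answers nor adaptive questions can improve on a fixed truthful questionnaire by more than a constant factor.

Up to order three, a nearly optimal design can be found by convex programming.

**Corollary 1.** *Suppose that the order is at most three. Let $\Psi_0$ be the minimum of*
$$\sum_{T\in\mathcal T}q_T^2\Big(\chi^{|T|}+\sum_{B\subseteq T,\ |B|\ge2}\chi^{|T|-|B|+1}v_B\Big)^{-1}$$
*over numbers $v_B\ge0$, $|B|\in\{2,3\}$, with $\sum_{B\ni j}v_B\le1$ for every $j$. Then $\Psi_0\le\Psi\le12\Psi_0$.*

**Example 1 (Graph model, continued).** Up to absolute constants,
$$\Psi^*\asymp 1+\frac{d(p-1)^2}{\chi}+\frac{(p-1)^4}{\chi}\sum_{j=1}^d\Delta_j\min\Big(\Delta_j,\frac1\chi\Big).\tag{3.3}$$
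For the product design, the minimum is replaced by $1/\chi$. On a $\Delta$-regular graph with $\Delta\ge1$, the product design is therefore rate-optimal exactly when $\chi\Delta\gtrsim1$.

**Estimation of population distribution.** The same quantities govern the estimation of marginal tables when nothing is known about the population.

**Corollary 2.** *Suppose that $\emptyset\notin\mathcal T$. Let $R_n$ be the minimax squared error for estimating $E\Gamma(X)$ by a private survey without responses, with the supremum taken over all populations. Then $nR_n\to\Psi^*$, and a checksum design has error at most $\Psi/n$.*

All proofs are given in the Supplementary Document.

## 4. Interactions of High Order

Theorem 1 is intended for fixed $r$. For complete models, we can let $r$ grow with $d$. Consider $k$-hiding, and put
$$\gamma=1-\frac kp,\qquad N_s=\binom ds(p-1)^s,\qquad 
U_s=\begin{cases}\binom ds\chi^s,& s\le\gamma d,\\[2pt] (1+\chi)^d,& s>\gamma d.\end{cases}$$
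Let $\Psi_{\rm prod}=\sum_{T\in\mathcal T}q_T^2\chi^{-|T|}$ be the value attained by the product design.

**Theorem 3.** *For the complete model of order $r$, where $1\le r\le d$ and $d\ge2$,*
$$\frac1{3\sqrt r}\sum_{s=0}^r\frac{N_s^2}{U_s}\;\le\;\Psi^*\;\le\;\frac{600\,d^4}{\gamma^2}\sum_{s=0}^r\frac{N_s^2}{U_s}.$$
*If $r\le\gamma d$, then $\Psi_{\rm prod}\le3\sqrt r\,\Psi^*$. If $p$, $k$ and $\gamma'>\gamma$ are fixed and $r\ge\gamma'd$, then $\Psi_{\rm prod}/\Psi^*$ grows exponentially in $d$.*

The critical order, as a fraction of $d$, is the fraction of categories that a report excludes. Above it, the nearly optimal mechanism slightly blurs the product reports and adds one noisy answer about all predictors jointly. This mechanism is not truthful.

**Example 2 (Saturated model, continued).** For fixed $p$ and $k$,
$$\lim_{d\to\infty}(\Psi^*)^{1/d}=pk,\qquad \Psi_{\rm prod}^{1/d}=1+\frac{k(p-1)^2}{p-k}.\tag{4.1}$$
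For $p=5$ and $k=4$, the two growth rates are $20^d$ and $65^d$.

## 5. Numerical Comparison

Table 1 evaluates $\sum_Tq_T^2/I_W(T)$ for the saturated model with three predictors. The entries are computed from the formulas, without simulation. The checksum design is not optimized. It uses one block with probability $1/2$, and otherwise a random pair and a singleton. The last column is $1+(p^3-1)^2/\{(1+\chi)^3-1\}$, which bounds $\Psi^*$ from below by Lemma 1 and the Cauchy–Schwarz inequality.

**Table 1: Risk constants for three predictors.**

| $p$ | $k$ | Product | Checksum | Lower bound |
|---|---|---|---|---|
| 5 | 2 | 1,588 | 5,450 | 1,052 |
| 5 | 3 | 15,625 | 14,718 | 4,237 |
| 5 | 4 | 274,625 | 45,799 | 16,133 |
| 10 | 9 | $3.89\times10^8$ | $9.69\times10^6$ | $2.68\times10^6$ |

Singleton blocks are preferable under weak protection. Under the stronger protection of the last two rows, checksums reduce the constant by factors of about 6 and 40.

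## 6. Concluding Remarks

For models of bounded order, choosing among all mechanisms that protect each predictor reduces, up to constants, to choosing a random partition of the predictors. The cost of privacy is paid once per block.

Several questions remain. Our constant $C_r$ grows very quickly with $r$, and we do not know whether it can be replaced by $C^r$. We do not know whether a truthful mechanism attains the upper bound of Theorem 3 above the critical order. Unequal numbers of categories and unequal protection levels also deserve study.

## Supplementary Document

### S1. A preliminary bound

Let $X\sim\pi$, where $\pi$ is private. Obtain $X'$ by keeping each coordinate independently with probability $\eta$, and otherwise redrawing it uniformly. We call this *smoothing*. It multiplies $m_\pi(T)$ by $\eta^{2|T|}$.

Given any set of other coordinates of $X'$, the law of $X_j$ is a mixture of its conditional laws given all other coordinates of $X$. Since $\mathcal K$ is convex, the conditional density of $X'_j$ has the form
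$$1+\eta(\rho-1),\qquad\rho\in\mathcal K.\tag{S.1}$$

**Lemma 1.** *If $\pi$ is private, $J\subseteq[d]$, and $0\le t\le1$, then*
$$\sum_{T\subseteq J}t^{|T|}m_\pi(T)\le(1+t\chi)^{|J|}.$$

*Proof.* Smooth with $\eta=\sqrt t$. By Parseval's identity, the left side is the mean square of the density of $X'_J$. Write this density as a product of successive conditional densities. By (S.1), each has mean square at most $1+t\chi$ in its own coordinate. Average over the coordinates from last to first. ∎

### S2. Proof of Theorem 1

Fix $r$. In this section, $C$ denotes constants depending only on $r$.

#### S2.1 Patterns and weights

A *pattern* is a set of at most $r$ pairs $(j,x)\in[d]\times[p]$ with distinct coordinates $j$. For a pattern $z$, put
$$e(z)=\prod_{(j,x)\in z}\big(p\,1\{X_j=x\}-1\big),\qquad c_\pi(z)=E_\pi e(z).$$
If $\pi$ is defined on only some of the coordinates, we set $c_\pi(z)=0$ for patterns that use any other coordinate.

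As $z$ ranges over the patterns with coordinate set $T$, the numbers $c_\pi(z)$ are the values of the $V_T$-component of the density of $\pi$. Hence
$$m_\pi(T)=p^{-|T|}\sum_{z\text{ on }T}c_\pi(z)^2.\tag{S.2}$$
Expanding the product of the factors $p\,1\{X_j=x\}$ also gives, for patterns on the coordinates of $\pi$,
$$p^{|z|}\pi(X\text{ agrees with }z)=1+\sum_{\emptyset\ne y\subseteq z}c_\pi(y).\tag{S.3}$$

A nonnegative function $\phi$ on nonempty patterns is an *admissible weight* if
$$\sum_{z\supseteq y}p^{-|z\setminus y|}\phi(z)\le1\quad\text{for every nonempty pattern }y,\tag{S.4}$$
$$\sum_{z\text{ using }j}p^{-|z|}\phi(z)\le\chi\quad\text{for every coordinate }j.\tag{S.5}$$
Define
$$P_\phi(z)=\sum_{\mathcal P}\prod_{y\in\mathcal P}\phi(y),$$
where $\mathcal P$ ranges over the partitions of $z$. The next lemma replaces overlapping patterns by disjoint ones.

**Lemma 2.** *Given admissible $\phi_1,\dots,\phi_M$, there is an admissible $\phi$ such that*
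$$\prod_{i\in F}P_{\phi_i}(y_i)\le C(r,M)\,P_\phi(z)$$
*whenever $F\subseteq[M]$ and the nonempty patterns $y_i$, $i\in F$, have as their union the pattern $z$.*

*Proof.* Define
$$(\phi*\phi')(z)=\sum_{y\cup y'=z,\ y\cap y'\ne\emptyset}\phi(y)\phi'(y').$$
We first show that if $\phi$ and $\phi'$ are admissible, then so is $(\phi*\phi')/(2\cdot4^r)$.

To check (S.4) at a pattern $y_0$, note that one of $y,y'$ meets $y_0$. At the cost of a factor of two, suppose that $y$ does. The power of $p$ splits as
$$p^{-|y\setminus y_0|}\,p^{-|y'\setminus(y\cup y_0)|}.$$
For fixed $y$, group the patterns $y'$ by their intersection with $y\cup y_0$. This intersection is nonempty and has at most $2^r$ possible values, so (S.4) bounds the sum over $y'$ by $2^r$. Grouping the patterns $y$ by $y\cap y_0$ bounds the remaining sum by $2^r$.

To check (S.5), suppose that $y$ uses $j$. The sum over $y'$ is again at most $2^r$, and the sum over $y$ is at most $\chi$.

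Now let $\psi_1=\sum_i\phi_i$ and $\psi_{l+1}=\psi_l*\psi_1$. Let $\phi$ be $\sum_{l\le Mr}\psi_l$, divided by a constant depending on $r$ and $M$ that makes it admissible.

The product in the lemma expands into a bounded number of terms. Each term is at most a product of values of $\psi_1$ over a list of at most $Mr$ patterns with union $z$. Split this list into the connected components of its intersection graph. A component with $l$ members can be ordered so that every member after the first meets an earlier one. Its product is therefore at most $\psi_l$ evaluated at its union. These unions partition $z$, which proves the lemma. ∎

#### S2.2 The structure lemma

Let $\theta=6^{-r}$. Let $\mathcal M$ be the class of strictly positive distributions on $[p]^J$, $J\subseteq[d]$, for which the conditional density $\rho$ of each coordinate given all the others satisfies
$$\max|\rho-1|\le\theta,\qquad E_0(\rho-1)^2\le\chi .$$
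This class is closed under conditioning on coordinates.

For $\pi\in\mathcal M$ and $z\ne\emptyset$, take the conditional mean of one factor of $e(z)$, given all other coordinates. It is at most $\theta$ in absolute value. Each remaining factor has conditional absolute mean at most $2+\theta$. Thus
$$|c_\pi(z)|\le\theta\,3^{r-1}=2^{-r}/3.\tag{S.6}$$

**Lemma 3.** *For every $\pi\in\mathcal M$, there is a random admissible $\phi$ such that $c_\pi(z)^2\le C\,EP_\phi(z)$ for all nonempty patterns $z$.*

*Proof.* We prove the assertion for $|z|\le s$ by induction on $s\le r$. For $s=1$, take $\phi(z)=c_\pi(z)^2$ on patterns of size one, and zero elsewhere. It is admissible by (S.6) and Jensen's inequality. Let $s\ge2$.

*Step 1: Revealing coordinates.* Let $X\sim\pi$. Independently, give each coordinate $j$ a uniform time $\tau_j\in(0,1)$ and a fair coin $b_j\in\{0,1\}$.

For a set $R$ of coordinates, reveal by time $t$ those $X_j$ with $j\notin R$, $b_j=1$ and $\tau_j<t$. Let $\pi_t^R\in\mathcal M$ be the conditional law of the unrevealed coordinates.

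Fix a nonempty pattern $y_0$, with coordinate set $R$. For $l\notin R$, put
$$D_{l,x}=2b_l\,p\,1\{X_l=x\}-2(1-b_l)\,p\,\pi^R_{\tau_l}(X_l=x).$$
For a pattern $y$ that avoids $R$, put
$$D(y)=\prod_{(l,x)\in y}D_{l,x},\qquad u(y_0,y)=E\{e(y_0)D(y)\}.$$

*Step 2: The numbers $u$ are square summable.* Condition on the times, and order the coordinates outside $R$ accordingly. Given the earlier coins and revealed values, $D_{l,x}$ has mean zero. For any function $v$ on $[p]$, the conditional second moment of $p^{-1}\sum_xv(x)D_{l,x}$ equals
$$2E\{v(X_l)^2\mid\text{past}\}+2\,[E\{v(X_l)\mid\text{past}\}]^2\le 8p^{-1}\sum_xv(x)^2 .$$

Now take arbitrary coefficients $v(y)$, and group the patterns of size $m$ by their latest coordinate. The groups form martingale differences. Induction on $m$ gives
$$E\Big\{\sum_{|y|=m}p^{-m}v(y)D(y)\Big\}^2\le8^m\sum_{|y|=m}p^{-m}v(y)^2 .$$

Let $h_{y_0}=E\{e(y_0)\mid X_j,\ j\notin R\}$. Then $u(y_0,y)=E\{h_{y_0}D(y)\}$, so duality yields
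$$\sum_{|y|=m}p^{-m}u(y_0,y)^2\le8^mEh_{y_0}^2 .$$
By (S.6), $|h_{y_0}|\le1$. By the definition of $\mathcal M$, $p^{-1}\sum_xh_{\{(j,x)\}}^2\le\chi$. It follows that
$$\phi^\circ(z)=8^{-s}\min_{\emptyset\ne y_0\subseteq z}u(y_0,z\setminus y_0)^2$$
is admissible, where we use this formula for patterns of size $s$ on the coordinates of $\pi$, and set $\phi^\circ=0$ elsewhere.

*Step 3: The difference $u-c_\pi$ involves only smaller patterns.* Fix such a pattern $z$, with coordinate set $T$. Let $\emptyset\ne y_0\subseteq z$ and $y=z\setminus y_0$. Write
$$c_t=c_{\pi^T_t},\qquad \rho_t(y')=1+\sum_{\emptyset\ne y''\subseteq y'}c_t(y'').$$

Expand $D(y)$, and let $S\subseteq y$ be the set of pairs for which the second term of $D_{l,x}$ is chosen. The coins must then equal zero on $S$ and one on $y\setminus S$. This event has probability $2^{-|y|}$, which cancels the factors of two. Moreover, $X$ must agree with $y\setminus S$.

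On these events, $\pi^R_{\tau_l}$ is $\pi^T_{\tau_l}$ conditioned further on $y_l$, the set of pairs of $y\setminus S$ whose times precede $\tau_l$. Apply (S.3), and condition on all times and on the coins and revealed values outside $T$. We obtain $u(y_0,y)=EG$, where
$$G=\sum_{S\subseteq y}(-1)^{|S|}\Big\{\sum_{y'\subseteq y\setminus S}c_1(y_0\cup y')\Big\}\prod_{(l,x)\in S}\frac{\rho_{\tau_l}(y_l\cup\{(l,x)\})}{\rho_{\tau_l}(y_l)} .$$

For a fixed order of the times, regard $G$ as a rational function of free variables $c_t(y')$. There are at most $s2^s$ variables, and only finitely many such functions for a given $r$. On the box defined by (S.6), each $\rho_t(y')$ is at least $2/3$. Hence all mixed partial derivatives of $G$ that involve each variable at most once are bounded by $C$ on this box.

The only variable whose pattern is all of $z$ is $c_1(z)$. It occurs once, in the term $S=\emptyset$, with coefficient one. Therefore
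$$G=c_1(z)+G',$$
where $G'$ involves only proper subpatterns of $z$.

We claim that $G'=0$ whenever the patterns of its nonzero variables fail to cover $z$. Set $c_1(z)=0$, and let $(l,x)$ be an uncovered pair.

- If $(l,x)\in y_0$, every sum in braces vanishes.
- If $(l,x)\in y$, adding it to a pattern changes no $\rho_t$. Its own ratio equals one, and moving it into $S$ changes neither the sum in braces nor the other ratios. The terms indexed by $S$ and $S\cup\{(l,x)\}$ cancel.

This proves the claim.

For a set $F$ of variables, let $c^F$ be obtained by setting all other variables to zero. Put
$$\delta_F=\sum_{F'\subseteq F}(-1)^{|F\setminus F'|}G'(c^{F'}).$$
Then $G'=\sum_F\delta_F$. By the claim, $\delta_F=0$ unless the patterns in $F$ cover $z$. Since $\delta_F$ is the integral of a mixed derivative over a box, $|\delta_F|\le C\prod_{c\in F}|c|$. Therefore
$$G'^2\le C\sum_{F\text{ covering }z}\ \prod_{c\in F}c^2 .\tag{S.7}$$

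*Step 4: Removing the dependence on $T$.* For distributions $\pi^{(1)},\dots,\pi^{(s)}$, define
$$\Phi(z;\pi^{(1)},\dots,\pi^{(s)})=\sum_F\prod_{(i,y')\in F}c_{\pi^{(i)}}(y')^2 .$$
Here $F$ ranges over the sets of pairs $(i,y')$, with $i\in[s]$ and $\emptyset\ne y'\subsetneq z$, whose patterns cover $z$.

Let $t_1,\dots,t_{s-1}$ be new independent uniform times, and let $t_s=1$. The process $(\pi^T_t)_t$ is independent of the times and coins in $T$. Hence (S.7) gives
$$EG'^2\le C\,E\Phi(z;\pi^T_{t_1},\dots,\pi^T_{t_s}).$$
This process coincides with $(\pi^\emptyset_t)_t$ when all coins in $T$ are zero, an independent event of probability $2^{-s}$. We may therefore replace $\pi^T$ by $\pi^\emptyset$ at the cost of a factor $2^s$.

Since $Ec_1(z)=c_\pi(z)$, we have $c_\pi(z)=u(y_0,y)-EG'$. Choosing the best $y_0$ gives
$$c_\pi(z)^2\le 2\cdot8^s\phi^\circ(z)+C\,E\Phi(z;\pi^\emptyset_{t_1},\dots,\pi^\emptyset_{t_s}).\tag{S.8}$$

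The random distributions in (S.8) belong to $\mathcal M$, and their joint law does not depend on $z$. Condition on them. For each one, draw $2^s$ independent copies of the random weight supplied by the induction hypothesis.

Use a different copy for each factor of a product in $\Phi$. By independence, that product is at most $C$ times the expectation of a product of the form treated in Lemma 2. Applying that lemma with $M=s2^s$ gives one random admissible $\phi$, the same for all $z$, such that the last term of (S.8) is at most $C\,EP_\phi(z)$.

Finally, $\phi^\circ(z)\le P_{\phi^\circ}(z)$. Choose with equal probabilities among $\phi$, $\phi^\circ$, and the weight that handles the smaller patterns for $\pi$. This completes the induction. ∎

#### S2.3 Completion of the proof

Let $\pi$ be private. The case $T=\emptyset$ is trivial.

First suppose that $k<p/3$ or $\alpha>1$. Then $\chi\ge1/5$. For $\alpha>1$, this follows from the density proportional to $\exp(1)$ on $\lfloor p/2\rfloor$ categories and to one elsewhere. Lemma 1 gives
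$$m_\pi(T)\le(1+\chi)^{|T|}\le6^r\chi^{|T|},$$
so the partition into singletons suffices.

Otherwise, every density in $\mathcal K$ is at most three. By (S.1), smoothing with $\eta=\theta/2$ puts $\pi$ in $\mathcal M$. It reduces $m_\pi(T)$ by at most a factor depending on $r$. Apply Lemma 3 to the smoothed distribution, and put
$$\phi_B=p^{-|B|}\sum_{y\text{ on }B}\phi(y).$$
By (S.2) and (S.5),
$$m_\pi(T)\le C\,E\sum_{\mathcal P}\prod_{B\in\mathcal P}\phi_B,\qquad \sum_{B\ni j}\phi_B\le\chi,\tag{S.9}$$
where $\mathcal P$ ranges over the partitions of $T$.

Given $\phi$, propose each set $B$ independently with probability $\phi_B/(2r\chi)$. Keep the proposals that meet no other proposal, and make the remaining coordinates singletons. Let $\nu$ be the unconditional law of this partition.

The proposal probabilities of all sets meeting $T$ sum to at most $1/2$. Thus, given $\phi$, the proposals meeting $T$ are exactly the blocks of $\mathcal P$ with probability at least $\frac12\prod_{B\in\mathcal P}\{\phi_B/(2r\chi)\}$. These events are disjoint for different $\mathcal P$, and on each of them all blocks of $\mathcal P$ are kept. By (3.1),
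$$I_\nu(T)\ge\tfrac12(2r)^{-r}\,E\sum_{\mathcal P}\prod_{B\in\mathcal P}\phi_B .$$
Together with (S.9), this proves the assertion for distributions. For a mechanism, average the partition laws obtained for the $\pi_a$. ∎

### S3. Proofs of Theorem 2 and its corollaries

Let $\mathcal S$ be the convex hull of the vectors $(m_\pi(T))_T$, over private $\pi$. This set is compact and contains $I_W$ for every private $W$.

**Proof of Theorem 2(i).** Any $I\in\mathcal S$ equals $Em_\pi$ for a random private $\pi$ with finitely many values. Draw $\pi$ independently of $X$. Then draw a tuple $g$ of $d$ permutations of $[p]$, with probability proportional to $\pi(gX)$, and report $A=(\pi,g)$.

The normalizing constant does not depend on $X$, so $\pi_A(x)=\pi(gx)$. This mechanism is private and has information $I$. In particular, $\Psi^*$ is a minimum over $\mathcal S$. A checksum design has this form: draw the partition and uniform permutations $\xi_B$ first, and take
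$$\pi(x)\propto\prod_B\rho^*\Big(\xi_B\Big(\sum_{j\in B}x_j\Big)\Big).$$

Consider the operator $(Hv)(x)=E(E_{\pi_A}v\mid X=x)$. It commutes with permutations of the categories of each predictor. Under this group, the spaces $V_T$ are absolutely irreducible and pairwise inequivalent. By Schur's lemma, $H$ acts on $V_T$ as a scalar. Its trace on $V_T$ is $I(T)$, so the scalar is $I(T)/q_T$.

Also, $m_{\pi_A}(T)=m_\pi(T)$ is independent of $X$. Thus, for every $x$,
$$E(Z\mid X=x)=\Gamma(x),\qquad E(\|Z\|^2\mid X=x)=\sum_{T\in\mathcal T}\frac{q_T^2}{I(T)} .\tag{S.10}$$
Since $Y$ and $Z$ are independent given $X$, we have $E(YZ)=\Sigma\beta$. The risk of (3.2) is therefore at most $E(Y^2\|Z\|^2)/(\lambda n)$. Now apply (S.10). ∎

**Proof of Theorem 2(ii).** We use the van Trees inequality (Gill and Levit, 1995), as Barnes, Han and Özgür (2020) do under communication constraints. Consider a smooth likelihood and a product prior whose smooth factors vanish at their endpoints. The inequality states that the Bayes squared error for a coordinate is at least the reciprocal of its expected Fisher information plus the Fisher information of its prior.

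Projecting an estimator onto the model reduces its loss, so we may take the loss to be $\|\hat\beta-\beta\|^2$. Give the coordinates of $\beta$ independent densities proportional to $\cos^2\{\pi\beta_l/(2h)\}$ on $[-h,h]$, where $h=n^{-1/4}$. Each has Fisher information $O(\sqrt n)$, and $Ef(X)^2\le K^2$ for large $n$. Implied constants in this proof may depend on $p$, $d$ and $\sigma$, but not on the survey.

Given the observed data, the $X_i$ are independent, with laws proportional to
$$\pi_i(x)\exp[\{Y_if(x)-f(x)^2/2\}/\sigma^2].\tag{S.11}$$
The score for $\beta_T$ is $\sum_is_i$, where
$$s_i=\sigma^{-2}E[\Gamma_T(X_i)\{Y_i-f(X_i)\}\mid\text{data}].$$
Before any question is asked, the corresponding conditional expectations are independent and centered. Each answer changes only one of them. Orthogonality of martingale increments gives $E\|\sum_is_i\|^2=\sum_iE\|s_i\|^2$.

Since $\max|f|=O(h)$, the law (S.11) is within $O\{h(1+|Y_i|)\}$ of $\pi_i$ in total variation. Hence
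$$s_i=\sigma^{-2}Y_i\,E_{\pi_i}\Gamma_T+O\{h(1+Y_i^2)\},\qquad E\|s_i\|^2\le\sigma^{-4}E\{Y_i^2m_{\pi_i}(T)\}+O(h).$$

Taking expectations also over the prior, put
$$I_n(T)=\frac{\sum_iE\{Y_i^2m_{\pi_i}(T)\}}{\sum_iEY_i^2}.$$
Then $I_n\in\mathcal S$, and $EY_i^2=\sigma^2+o(1)$. Apply the van Trees inequality to each coordinate, followed by the Cauchy–Schwarz inequality within each $T$. This gives
$$nE\|\hat\beta-\beta\|^2\ge\sigma^2\sum_{T\in\mathcal T}\frac{q_T^2}{I_n(T)+o(1)},$$
uniformly over surveys. Compactness of $\mathcal S$ gives the lower limit $\sigma^2\Psi^*$, and Theorem 1 gives $\Psi^*\ge\Psi/C_r$. ∎

**Proof of Corollary 1 and (3.3).** A partition of a set with at most three elements has at most one block that is not a singleton. Taking $v_B$ to be the probability that $B$ is a block gives $\Psi_0\le\Psi$.

Conversely, use the construction of Section S2.3 with proposal probabilities $v_B/6$. No proposal meets $T$ with probability at least $1/2$. A given $B\subseteq T$ is the only proposal meeting $T$ with probability at least $v_B/12$. Thus $\Psi\le12\Psi_0$.

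For the upper bound in (3.3), take $v_{\{j,l\}}=1/\max(\Delta_j,\Delta_l)$ on the edges. For the lower bound, Jensen's inequality gives, whenever $\Delta_j\ge1$,
$$\sum_{l\text{ adjacent to }j}\frac1{\chi^2+\chi v_{\{j,l\}}}\ge\frac{\Delta_j}{\chi^2+\chi/\Delta_j}\ge\frac{\Delta_j\min(\Delta_j,1/\chi)}{2\chi}.$$
Sum over $j$, and apply Theorem 1 with $r=2$. ∎

**Proof of Corollary 2.** By (S.10), the mean of the $Z_i$ gives both upper bounds.

For the lower bound, consider the populations with density $1+\beta^\top\Gamma$, for which $E\Gamma(X)=\beta$. Use the same prior as above. The contribution of respondent $i$ to the score is now $E_{\pi_i}\Gamma_T/\{1+O(h)\}$. The preceding argument applies with $I_n(T)=n^{-1}\sum_iEm_{\pi_i}(T)$. ∎

### S4. Proof of Theorem 3

Note that $\gamma=\chi/(1+\chi)$. Write $b(s;v)=\binom dsv^s(1-v)^{d-s}$. Stirling's bounds give $b(s;s/d)\ge1/(3\sqrt s)$ for $1\le s\le d$. Also, $b(s;s/d)\ge1/(d+1)$, since $s$ is a mode.

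**Lower bound.** Let $I\in\mathcal S$ and $M_s=\sum_{|T|=s}I(T)$. For $1\le s\le\gamma d$, choose $t\le1$ with $t\chi/(1+t\chi)=s/d$. Lemma 1 gives
$$M_s\le\frac{(1+t\chi)^d}{t^s}=\frac{\binom ds\chi^s}{b(s;s/d)}\le3\sqrt s\,U_s .$$
For $s>\gamma d$, taking $t=1$ gives $M_s\le U_s$. Also, $M_0=U_0=1$. By the Cauchy–Schwarz inequality, $\sum_{|T|=s}q_T^2/I(T)\ge N_s^2/M_s$. Summing over $s$ proves the lower bound.

**Upper bound.** For $s\le\gamma d$, the product design has total information $U_s$ at order $s$. Fix $s>\gamma d$, and put
$$\rho=(1-1/d)\rho^*+1/d,\qquad\chi'=E_0(\rho-1)^2=(1-1/d)^2\chi .$$

Choose a function $\psi$ from $[p]$ to the complex unit circle such that
$$|E_0(\rho\psi)|^2=(1+\chi')(1-s/d).$$
Such a function exists by continuity. Indeed, the right side lies in $[0,1]$, and a constant $\psi$ gives the value one. The value zero is attainable because the lengths $\rho(x)/p$ sum to one and are at most $1/2$, so they are the sides of a possibly degenerate polygon.

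Let $\eta=\gamma/(2d)$, let $\omega$ be uniform on $\{1,\mathrm i,-1,-\mathrm i\}$, and take
$$\pi(x)\propto\Big\{\prod_j\rho(x_j)\Big\}\Big[1+\eta\operatorname{Re}\Big\{\omega\prod_j\psi(x_j)\Big\}\Big].$$
Since $\max\rho=(p/k)(1-2\eta)$, every one-coordinate conditional density is at most
$$\frac pk\cdot\frac{(1-2\eta)(1+\eta)}{1-\eta}\le\frac pk .$$
Thus $\pi$ is private.

The component of order $s$ of $\prod_j(\rho\psi)(x_j)$ has squared norm
$$(1+\chi')^d\,b(s;s/d)\ge\frac{(1+\chi)^d}{16(d+1)},$$
where we used $(1-1/d)^{2d}\ge1/16$. The normalizing constant of the density of $\pi$ is at most $1+\eta\le\sqrt2$. After applying this bound, averaging over $\omega$ removes the cross term with $\prod_j\rho(x_j)$, and taking the real part costs a factor of two. Hence
$$E\sum_{|T|=s}m_\pi(T)\ge\frac{\eta^2}{4}\cdot\frac{(1+\chi)^d}{16(d+1)}=\frac{\gamma^2U_s}{256\,d^2(d+1)} .$$

By symmetry, this information is shared equally among the sets of size $s$. Mix the constructions for $s=0,\dots,r$ with equal probabilities. The resulting vector belongs to $\mathcal S$, and the upper bound follows from $256\,d^2(d+1)^2\le600\,d^4$.

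**Comparison with the product design.** Let $Q_s=\binom ds(p-1)^{2s}\chi^{-s}$, so that $\Psi_{\rm prod}=\sum_{s\le r}Q_s$. We have
$$\frac{N_s^2}{U_s}=\begin{cases}Q_s,&s\le\gamma d,\\ Q_s\,b(s;\gamma),&s>\gamma d.\end{cases}$$
This proves the assertion for $r\le\gamma d$.

Now fix $p$, $k$ and $\gamma'>\gamma$, and let $r\ge\gamma'd$. The ratio $Q_{s+1}/Q_s$ decreases in $s$, and it tends to $(p-1)^2/\chi^2>1$ when $s/d\to\gamma$. For a sufficiently small fixed $\delta\in(0,(\gamma'-\gamma)/2)$, the $Q_s$ therefore grow geometrically up to $s=(\gamma+2\delta)d$. The terms with $s\le(\gamma+\delta)d$ are then exponentially smaller than $\Psi_{\rm prod}$. For all other terms, $b(s;\gamma)$ is exponentially small. This proves the exponential gap. ∎

**Proof of (4.1).** The formula for $\Psi_{\rm prod}$ is the binomial theorem. Lemma 1 and the Cauchy–Schwarz inequality give
$$\Psi^*\ge p^{2d}/(1+\chi)^d=(pk)^d .$$
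In the upper bound of Theorem 3, the terms with $s>\gamma d$ sum to at most $(pk)^d$. Each other term is at most
$$Q_{\lfloor\gamma d\rfloor}\le(pk)^d/b(\lfloor\gamma d\rfloor;\gamma)=O(\sqrt d)\,(pk)^d .$$
Taking $d$th roots completes the proof. ∎

## References

Amorino, C. and A. Gloter (2025). Minimax rate for multivariate data under componentwise local differential privacy constraints. *Ann. Statist. 53*.

Barnes, L. P., Y. Han, and A. Özgür (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *J. Mach. Learn. Res. 21*.

Chatzikokolakis, K., M. E. Andrés, N. E. Bordenabe, and C. Palamidessi (2013). Broadening the scope of differential privacy using metrics. In *Proc. PETS*.

Chen, F., J. Li, A. Rakhlin, and D. Simchi-Levi (2025). Beyond covariance matrix: The statistical complexity of private linear regression. *arXiv preprint arXiv:2502.13115*.

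Cormode, G., T. Kulkarni, and D. Srivastava (2018). Marginal release under local differential privacy. In *Proc. SIGMOD*.

Dwork, C., F. McSherry, K. Nissim, and A. Smith (2006). Calibrating noise to sensitivity in private data analysis. In *Theory Crypto. Conf.*, pp. 265–284.

Edmonds, A., A. Nikolov, and J. Ullman (2020). The power of factorization mechanisms in local and central differential privacy. In *Proc. STOC*.

Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields 176*, 737–755.

Ghazi, B., R. Kumar, P. Manurangsi, and T. Steinke (2023). Algorithms with more granular differential privacy guarantees. In *Proc. ITCS*.

Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli 1*, 59–79.

Kairouz, P., S. Oh, and P. Viswanath (2015). Secure multi-party differential privacy. In *Proc. NeurIPS*.

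Latała, R. (2006). Estimates of moments and tails of Gaussian chaoses. *Ann. Probab. 34*, 2315–2331.

Lehec, J. (2011). Moments of the Gaussian chaos. In *Séminaire de Probabilités XLIII*. Springer.

Raghavarao, D. and W. T. Federer (1979). Block total response as an alternative to the randomized response method in surveys. *J. R. Stat. Soc. B 41*, 40–45.

Raghavendra, P. and N. Tan (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proc. SODA*.

Wang, G. and J. Ding (2021). Subset privacy: Draw from an obfuscated urn. *arXiv preprint arXiv:2107.02013*.

Wang, G., J. Ding, and Y. Yang (2023). Regression with set-valued categorical predictors. *Statistica Sinica*. doi:10.5705/ss.202021.0332.

Warner, S. L. (1965). Randomized response: A survey technique for eliminating evasive answer bias. *J. Am. Stat. Assoc. 60*, 63–69.

Ye, M. and A. Barg (2018). Optimal schemes for discrete distribution estimation under locally differential privacy. *IEEE Trans. Inf. Theory 64*, 5662–5676.
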